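# Online Service Function Chain Placement with Migration and Congestion Costs: Polynomial Lower Bounds and a Square-Root Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shang, Liu and Yang proposed to place $R$ service function chains online in a network $(V,E)$ so as to minimize the total operating cost, maximum congestion and migration cost over time. We show that on directed networks with unequal node capacities, every randomized algorithm for this problem has worst-case competitive ratio $|V|^{\Omega(1)}$. This holds even with unlimited computation and exact predictions over any fixed window. The hard instances have chains of length $O(\log|V|)$ and migration costs spread over a quasi-polynomial range. With chains of length three and polynomially bounded parameters, the ratio is still $2^{\Omega(\sqrt{\log|V|})}$. We also give an exponential-time randomized algorithm with ratio $O(\sqrt{Rk\log|V|}+k\log|V|)$ for chains of length at most $k$. When operating prices may also change over time, we prove a lower bound of $\Omega(\sqrt R/\log R)$ with $k=O(\log R)$ and $|V|=R^{O(1)}$. In that setting the optimal ratio is therefore $\sqrt R$ up to logarithmic factors. The lower bounds force the algorithm to act as the prover in an interactive low-degree test.

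**Index Terms**—service function chain, network congestion, migration cost, competitive analysis, Reed–Solomon code

## 1 Introduction

Network function virtualization lets an operator run firewalls, proxies and similar services as virtual network functions (VNFs) on general-purpose servers. A service function chain (SFC) is a sequence of VNFs that a flow visits in order. Cheap servers attract many VNFs and become congested. When demands shift, relieving this congestion requires migrations, which are costly too.

Shang, Liu and Yang [1] combined these three concerns in one objective. For a single time slot, they gave a rounding algorithm whose logarithmic guarantee has a coefficient depending on the spread of prices, capacities and demands. For the online problem, they observed that rounding each slot separately can add unbounded migration cost relative to the fractional solution. They proposed a prediction-based algorithm that performs well in simulations, and argued for a bound when migration is a small part of the cost. What can be guaranteed in general was left open.

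A polylogarithmic ratio is a natural hope. It is achievable for fractional packing and covering with movement costs, for load balancing with competitive recourse [2], and for multistage matroid problems [3]. For the model of [1], however, the general theory of metrical task systems [4], [5] gives only $O((Rk\log|V|)^2)$, and we know of no earlier superpolylogarithmic lower bound.

This paper shows that the true ratio is polynomial. All lower bounds below are unconditional. They use directed networks with two node capacities, and hold for randomized algorithms with any fixed lookahead.

- **A polynomial lower bound.** In the model of [1], where only demands change, the ratio is $|V|^{\Omega(1)}$. The chains have length $O(\log|V|)$, and the migration costs span a factor $|V|^{O(\log|V|)}$ (Theorem 3).
- **Short chains.** In the same model, with three VNFs per chain and polynomially bounded parameters, the ratio is $2^{\Omega(\sqrt{\log|V|})}$ (Theorem 4).
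- **An algorithm.** An exponential-time algorithm achieves ratio $O(\sqrt{Rk\log|V|}+k\log|V|)$ on every network, without predictions and whatever the numerical parameters (Theorem 1).
- **A nearly tight bound.** If prices also change, then for $k=O(\log R)$ and $|V|=R^{O(1)}$ the optimal ratio lies between $\Omega(\sqrt R/\log R)$ and $O(\sqrt R\log R)$ (Theorem 2).

The lower bounds rest on two features of the objective. First, maximum congestion charges a slot once, however many chains sit on slow nodes. A sequence of slots can therefore count the *distinct* values held by the chains. Second, a VNF that is expensive to migrate acts as a commitment. A chain with decreasing migration costs is thus a transcript of an interactive proof. We make the chains prove that they jointly hold a codeword, and then reveal this codeword slowly. The offline schedule writes it once, while an online algorithm must keep rewriting it.

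Section 2 gives the model and the algorithm. Section 3 proves the lower bound with changing prices, and Section 4 treats fixed prices. Related work follows in Section 5 and open problems in Section 6.

## 2 Online SFC Placement with Arbitrary Fluctuation

### 2.1 Optimization Model

The network is a directed graph $(V,E)$ with $|V|\ge2$. Chain $u\in\{1,\dots,R\}$ has VNFs $0,\dots,k_u-1$, where $k_u\le k$. A *placement* $x$ puts VNF $j$ of chain $u$ on a node $x_{u,j}$. A *routing* sends a unit flow $f_{u,j}$ from $x_{u,j}$ to $x_{u,j+1}$ for each consecutive pair. A placement is *feasible* if it has a routing, and only feasible placements are allowed. Table 1 lists the other data.

**TABLE 1. Notations**

| Notation | Definition |
|---|---|
| $l_u(t)\ge0$ | demand of chain $u$ in slot $t$ |
| $\alpha^v_{u,j}(t)\ge0$ | unit price of VNF $j$ of chain $u$ on node $v$ |
| $\lambda_v,\mu_e\ge0$ | congestion cost per unit load on node $v$ and link $e$ |
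| $\delta_{u,j}>0$ | cost of migrating VNF $j$ of chain $u$ |
| $L$ | $\ln(\lvert V\rvert+1)$ |

**Operating cost:** In slot $t$ this is $\sum_{u,j}l_u(t)\,\alpha_{u,j}^{x_{u,j}}(t)$.

**Congestion cost:** In slot $t$ this is $Y_t(x)+Z_t(x)$, where
$$Y_t(x)=\max_v\ \lambda_v\!\!\sum_{(u,j):\,x_{u,j}=v}\!\! l_u(t),\qquad Z_t(x)=\min_f\max_e\ \mu_e\sum_{u,j}l_u(t)f^e_{u,j}.$$

**Migration cost:** Moving from $x$ to $x'$ costs $\operatorname{dist}(x,x')=\sum_{u,j}\delta_{u,j}\mathbf 1[x_{u,j}\ne x'_{u,j}]$. Rerouting is free.

A *schedule* is a sequence of placements starting from a given $x(0)$. We write Op, Cong and Mig for its three total costs, and minimize their sum. With *fixed prices*, $\alpha$ does not depend on $t$. This is the model of [1, Section 3.1], with capacities and cost parameters absorbed into $\lambda_v$, $\mu_e$ and $\delta_{u,j}$. With *changing prices*, $\alpha$ may depend on $t$.

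An online algorithm sees slot $t$ before choosing $x(t)$. It is $\rho$-competitive if its expected cost on every fixed sequence is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the sequence.

An algorithm with *lookahead* $w$ also sees the next $w$ slots. This does not affect our lower bounds. Insert $w$ slots with no demand after every slot, which leaves OPT unchanged. The placements chosen in the original slots then define an algorithm without lookahead, whose cost is no larger by the triangle inequality. We therefore take $w=0$.

### 2.2 Grouped Perturbed Work Function Algorithm

The algorithm splits the chains into groups that ignore one another. Larger groups handle congestion better but migrate more. For a group, let $c_t(x)$ be the operating and congestion cost of its placement $x$ when all other chains are absent. Put $c_t(x)=\infty$ if $x$ is infeasible.

**Algorithm 1: Grouped Perturbed Work Function (GPW), with group size $g$**

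1. Split the chains into $\lceil R/g\rceil$ groups of at most $g$ chains. Run steps 2–4 for each group. Index its VNFs by $i=1,\dots,M$, and put $\theta=4ML$.
2. Draw independent $\xi_{i,v}\in[0,1]$ with density $\varphi(s)=Le^{-Ls}/(1-e^{-L})$.
3. For $x\in V^M$, maintain $w_0(x)=\theta\operatorname{dist}(x(0),x)$ and
$$w_t(x)=\min_y\{w_{t-1}(y)+c_t(y)+\theta\operatorname{dist}(y,x)\}.$$
4. In slot $t$, choose the minimizer $x(t)$ of $F_t(x)=w_t(x)-\frac\theta2\sum_i\delta_i\xi_{i,x_i}$.

Ties have probability zero. Each group stores $|V|^M$ values, so the running time is exponential in general.

### 2.3 Proof of the Competitive Ratio

**Theorem 1.** *With fixed or changing prices, and for every schedule $x^*$, the expected cost of GPW is at most*
$$2\,\mathrm{Op}(x^*)+2\min\{\lceil R/g\rceil,\,|V|+|E|\}\,\mathrm{Cong}(x^*)+8gkL\,\mathrm{Mig}(x^*)$$
*plus a constant independent of the sequence. Hence GPW is $O(\sqrt{RkL}+kL)$-competitive for $g=\lceil\sqrt{R/(kL)}\rceil$, and $O(|V|+|E|+kL)$-competitive for $g=1$.*

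The proof uses the following bound for one group.

**Lemma 1.** *Let $B=\min_xw_T(x)+\frac\theta2\sum_i\delta_i$. Then $\sum_{t\le T}c_t(x(t))\le B$, and the group's expected migration cost up to slot $T$ is at most $B$.*

*Proof.* The function $w_t$ is $\theta$-Lipschitz and nondecreasing in $t$. Put $\Psi_t=\min_xF_t(x)$. For every value of $\xi$, the sequence $\Psi_t$ is nondecreasing and
$$\Psi_T-\Psi_0\le B.\tag{1}$$
The perturbation is $\theta/2$-Lipschitz, so $x(0)$ minimizes $F_0$.

Let $x=x(t)$, and let $y$ attain the minimum defining $w_t(x)$. Then $w_t(y)\le w_t(x)-\theta\operatorname{dist}(x,y)$. If $y\neq x$, this gives $F_t(y)<F_t(x)$, a contradiction. So $y=x$, and
$$c_t(x)=F_t(x)-F_{t-1}(x)\le\Psi_t-\Psi_{t-1}.$$
Together with (1), this proves the first claim.

Now fix $i$, $v$ and all perturbations except $s=\xi_{i,v}$. Put $h=\theta\delta_i/2$. Separating the placements with $x_i=v$ from the others gives
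$$\Psi_t(s)=\min\{\Phi_t-hs,\ \Phi'_t\},$$
where $\Phi_t$ and $\Phi'_t$ are independent of $s$ and nondecreasing in $t$. Put $\tau_t=(\Phi_t-\Phi'_t)/h$. Apart from ties, $x_i(t)=v$ exactly when $s>\tau_t$. So VNF $i$ leaves $v$ in slot $t$ exactly when $s$ lies in $J=(\tau_{t-1},\tau_t)\cap[0,1]$.

We have $\Phi_t-\Phi_{t-1}\ge h(\tau_t-\tau_{t-1})$. For $s>\tau_{t-1}$ it follows that
$$\Psi_t(s)-\Psi_{t-1}(s)=\Phi_t-\Phi_{t-1}-h(\tau_t-s)_+\ge h(\min\{s,\tau_t\}-\tau_{t-1}).$$
Hence, for all $s\in[0,1]$,
$$h\,|J\cap[0,s]|\le\mathbf 1[s>\tau_{t-1}]\,(\Psi_t(s)-\Psi_{t-1}(s)).$$
Our choice of $L$ gives $\varphi(s)=L(\Pr[\xi_{i,v}>s]+1/|V|)$. Integrating over $J$,
$$\Pr[\xi_{i,v}\in J]\le\frac Lh\Big(\mathbb E\big[\mathbf 1[x_i(t-1)=v](\Psi_t-\Psi_{t-1})\big]+\frac{\Psi_t(1)-\Psi_{t-1}(1)}{|V|}\Big).$$
Average over the other perturbations and sum over $t$ and $v$. By (1), each of the two terms in parentheses sums to at most $B$. So VNF $i$ has expected migration cost at most $2LB\delta_i/h=B/M$. □

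*Proof of Theorem 1.* Superposing the groups' optimal routings shows that the true cost is at most the sum of their costs. For each group, $\min_xw_T(x)$ is at most $\sum_tc_t(x^*(t))$ plus $\theta\le4gkL$ times the group's migration cost under $x^*$.

Operating and migration costs add over groups. Each group's congestion under $x^*$ is at most the total congestion. Bounding each maximum by a sum also shows that the groups' congestions add up to at most $|V|Y_t+|E|Z_t$. Now apply Lemma 1 to each group. □

Without congestion costs, taking $g=1$ gives ratio $O(kL)$. Without migration costs, each slot can be solved optimally. The lower bounds below come from their combination.

## 3 Lower Bound with Changing Prices

**Theorem 2.** *For all large $R$, there is a directed network with $R^{O(1)}$ nodes and $R$ chains of length $O(\log R)$ on which every randomized algorithm has ratio $\Omega(\sqrt R/\log R)$ under changing prices. The migration costs span a factor $R^{O(\log R)}$.*

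On instances of this size, Theorem 1 gives ratio $O(\sqrt R\log R)$. We first turn a type of interactive game into a placement instance. We then prove a fact about polynomials and use it to build the game.

### 3.1 Nested Challenge Model

A *game* has $R$ chains, integers $K\ge2$ and $d\ge1$, finite value sets $W_0,\dots,W_d$, a set of $Q\ge R$ labels, and parameters $G,A\ge1$.

Time consists of independent, identically distributed *phases*, which are the epochs of level $0$. For $0\le j\le d$, each level-$j$ epoch consists of $K$ consecutive epochs of level $j+1$. An epoch of level $d+1$ is called a *sweep*. It has one slot for each label, in a fixed order.

For each chain $u$, the adversary randomly assigns:

- a relation $C_{u,j}\subseteq W_{j-1}\times W_j$ to each level-$j$ epoch, for $1\le j\le d$;
- a label map $\kappa_u$ on $W_d$ to each sweep.

Put $W_{d+1}=\{0,1\}$. In the slot of label $\sigma$, define
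$$C_{u,d+1}=\{(w,\mathbf 1[\kappa_u(w)=\sigma]):w\in W_d\}.$$

**Network:** Chain $u$ has VNFs $0,\dots,d+1$. Layer $(u,j)$ has a node $(u,j,C,w)$ for every value $w\in W_j$ and every relation $C$ that can occur as $C_{u,j}$. For $j=0$ we use one dummy relation. There is a link from $(u,j-1,C',w')$ to $(u,j,C,w)$ exactly when $(w',w)\in C$. The nodes $(u,d+1,C,1)$ are called *slow*. The initial placement is any feasible one.

**Costs:** Put $P=AK^{-d}$. All demands are $1$ and all $\mu_e$ are $0$. Slow nodes have $\lambda_v=P$, and the others have $\lambda_v=P/Q$. VNF $j$ of chain $u$ has price $0$ on the nodes of layer $(u,j)$ that carry the current relation, and price $P$ elsewhere. Its migration cost is $K^{-j}$ for $j\le d$, and $K^{-d-1}/Q$ for $j=d+1$.

A placement *passes* a slot if every VNF has price $0$ and none is on a slow node. Otherwise it *fails* the slot and pays at least $P$. If a chain uses only zero-price nodes, then feasibility forces a direct link between its consecutive VNFs. Its values then satisfy all current relations.

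**Completeness:** The game is *complete* if, for every outcome, there are values $w_{u,j}$ for $j\le d$ such that:

- $w_{u,j}$ is constant during each level-$j$ epoch;
- the values satisfy the current relations;
- in each sweep, the labels $\kappa_u(w_{u,d})$ take at most $G$ distinct values.

**Soundness:** Fix a deterministic online algorithm and a sweep. Let $I_j$ be the level-$j$ epoch containing this sweep. For $j\le d$, the *snapshot* of VNF $j$ is its position just before $I_{j+1}$ begins. A chain is *$j$-consistent* if its snapshots $0,\dots,j$ lie in their own layers, and their values satisfy the relations $C_{u,1},\dots,C_{u,j}$ in force during the sweep. The label of a $d$-consistent chain is $\kappa_u$ of its last snapshot value.

The game is *sound* if, for every such algorithm and sweep, there is a random set $\Gamma$ of chains with $\mathbb E|\Gamma|\ge R/2$ such that each label belongs to at most $A$ of the $d$-consistent chains in $\Gamma$.

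**Lemma 2.** *Suppose that the game is complete and sound.*

*(a) Some offline schedule uses only zero-price nodes and costs at most $(d+2)R+(G+1)AK$ per phase.*

*(b) For every deterministic online algorithm, the migration cost plus $P$ times the number of failed slots has expectation at least $KR/2$ per phase.*

*Consequently, every randomized algorithm has ratio at least*
$$\rho^*=\frac{KR}{2\big((d+2)R+(G+1)AK\big)}.$$

*Proof.* (a) Follow the values given by completeness. VNF $j\le d$ moves at most once per level-$j$ epoch, and the last VNF moves at most once per slot. So each VNF pays at most $1$ per phase. Each node hosts at most one VNF, so a sweep has congestion cost at most $GP+P$. A phase has $K^{d+1}$ sweeps.

(b) For a sweep, let $U$ be the set of chains for which some VNF $j\le d$ moves during $I_{j+1}$. We include a move into the first slot of $I_{j+1}$. Such a move costs $K^{-j}$, and $I_{j+1}$ contains $K^{d-j}$ sweeps. Spreading the cost evenly over them charges each sweep at least $K^{-d}|U|$.

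A chain outside $U$ keeps its VNFs $0,\dots,d$ at their snapshots throughout the sweep. If some such chain is not $d$-consistent, all $Q\ge R$ slots fail. Otherwise the chains in $\Gamma\setminus U$ have at least $|\Gamma\setminus U|/A$ distinct labels, and the slot of each of these labels fails. In both cases the sweep is charged at least
$$K^{-d}|U|+P|\Gamma\setminus U|/A\ge K^{-d}|\Gamma|.$$
Summing over the sweeps proves (b).

Finally, average (b) over the coins of a randomized algorithm and let the number of phases grow. The additive constant becomes negligible, and the ratio is at least $\rho^*$. □

### 3.2 Folding Lemma

Put $K=2^m$ with $m\ge1$, and $R=K^2$. Let $\mathbb F$ be a field of size $q=K^{18}$. We will choose an evaluation point $z_u\in\mathbb F$ for each chain.

For $D\le K$, a *point* is a pair $(r,p)$ in the vector space $\mathbb F\times\mathbb F[X]_{<D}$. Three points with distinct first coordinates are collinear exactly when the polynomial
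$$(r_3-r_2)p_1+(r_1-r_3)p_2+(r_2-r_1)p_3$$
is zero. An index $u$ *flattens* a set of points if, for some three of them, this polynomial is nonzero but vanishes at $z_u$.

**Lemma 3.** *There are distinct $z_1,\dots,z_R\in\mathbb F$ with the following property. For all $D\le K$ and $\ell$, every set of at most $\ell$ points with distinct first coordinates is flattened by at most $6\ell D$ indices.*

*Proof.* It suffices to consider sets of exactly $\ell$ points with $3\le\ell<R$. Choose the $z_u$ independently and uniformly. Each index flattens a fixed set with probability at most $\ell^3D/q$. Since $R\ell^3D\le K^9=\sqrt q$, the probability that at least $6\ell D$ indices flatten it is at most
$$(R\ell^3D/q)^{6\ell D}\le q^{-3\ell D}.$$
There are at most $q^{\ell(D+1)}\le q^{2\ell D}$ such sets. The total failure probability is therefore at most $\sum_{\ell\ge3,D\ge1}q^{-\ell D}<1/2$. Two of the $z_u$ coincide with probability at most $R^2/q<1/2$. □

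Fix these $z_u$. For a set $S$ of chains and words $a,b\in\mathbb F^S$, define
$$\operatorname{agr}_D(a)=\max_p|\{u\in S:a_u=p(z_u)\}|,$$
$$\operatorname{agr}_D(a,b)=\max_{p,p'}|\{u\in S:a_u=p(z_u),\ b_u=p'(z_u)\}|,$$
where the polynomials have degree less than $D$.

**Lemma 4.** *For all $S$, $a$, $b$ and $D\le K$, at most $R^2$ values $r\in\mathbb F$ satisfy*
$$\operatorname{agr}_D(a+rb)>\operatorname{agr}_D(a,b)+2000mD.$$

*Proof.* Let $B$ be the set of these values, and suppose that $|B|>R^2$. For each $r\in B$, choose $p_r$ attaining $\operatorname{agr}_D(a+rb)$, and identify $r$ with the point $(r,p_r)$. For $u\in S$, put
$$N(u)=\{r\in B:p_r(z_u)=a_u+rb_u\}.$$
The index $u$ flattens every noncollinear triple in $N(u)$.

If $|N(u)|\ge2$, let $\Lambda_u$ be a line containing as many points of $N(u)$ as possible, and put $O(u)=N(u)\setminus\Lambda_u$. Otherwise put $O(u)=N(u)$. A line $\Lambda_u$ contains at least two points of $N(u)$. So it has the form $\{(r,p+rp'):r\in\mathbb F\}$, with $p(z_u)=a_u$ and $p'(z_u)=b_u$. Thus any one line equals $\Lambda_u$ for at most $\operatorname{agr}_D(a,b)$ indices $u$.

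Put $\nu_u=|N(u)|/|B|$ and $\omega_u=|O(u)|/|B|$. We claim that
$$\sum_u\omega_u\le1000mD.\tag{2}$$
The indices with $\nu_u<1/R$ contribute at most $1$. Divide the others into $2m+1$ classes according to the power of two $\ell\le R$ with $1/\ell\le\nu_u<2/\ell$. These indices all have $|N(u)|\ge2$.

Fix a class. Draw three independent samples from $B$, each consisting of $\ell$ uniform draws. For $u$ in the class, consider the samples in turn.

- The first contains a point of $N(u)$ with probability at least $1-e^{-1}>1/2$.
- Given such a point, the second contains a different point of $N(u)$ with probability at least $1-e^{-1/2}>1/3$.
- The line through these two points misses at least $|O(u)|$ points of $N(u)$. The third sample contains one of them with probability at least $1-e^{-\ell\omega_u}\ge\ell\omega_u/3$, since $\ell\omega_u<2$.

So $u$ flattens the union of the samples with probability at least $\ell\omega_u/18$. By Lemma 3, at most $18\ell D$ indices flatten this union. The class therefore contributes at most $324D$ to (2). Since $324D(2m+1)+1\le1000mD$, the claim follows.

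By (2) and Markov's inequality, at least half of the points of $B$ lie in at most $2000mD$ of the sets $O(u)$. At most $\binom R2<|B|/2$ points lie on two distinct lines of the form $\Lambda_u$. So some $r\in B$ lies in at most $2000mD$ sets $O(u)$ and on at most one of these lines.

Every $u$ with $r\in N(u)$ has either $r\in O(u)$ or $r\in\Lambda_u$. Hence $\operatorname{agr}_D(a+rb)\le2000mD+\operatorname{agr}_D(a,b)$, which contradicts $r\in B$. □

### 3.3 Proof of the Lower Bound

*Proof of Theorem 2.* We may assume that $R=K^2$ with $K=2^m$, giving any extra chains zero demand. Take $d=m$, $G=1$, $A=4001mK$ and label set $\mathbb F$. Put $D_j=K/2^{j-1}$ for $1\le j\le m+1$.

**The game.** VNF $0$ of chain $u$ holds a value $s_u\in\mathbb F$. For $1\le j\le m$, VNF $j$ holds a pair $(a^j_u,b^j_u)\in\mathbb F^2$.

The $i$-th level-$1$ epoch of a phase has a challenge $c_i$. Each epoch of level $j\in\{2,\dots,m+1\}$ has a challenge $r_j$. All challenges are independent and uniform in $\mathbb F$. During the $i$-th level-$1$ epoch, define
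$$\chi^1_u=z_u^is_u-\sum_{h\le i}c_hz_u^{K+i-h},\qquad \chi^{j+1}_u=a^j_u+r_{j+1}b^j_u\quad(1\le j\le m).$$
The relation $C_{u,j}$ is the equation
$$\chi^j_u=a^j_u+z_u^{D_{j+1}}b^j_u,\tag{3}$$
and the label of the chain is $\chi^{m+1}_u$.

The relation $C_{u,1}$ is determined by $i$ and one field element. The relations $C_{u,j}$ for $2\le j\le m$ are determined by $r_j$, and $C_{u,m+1}$ by $(r_{m+1},\sigma)$. So every layer has at most $q^4$ nodes, and $|V|=K^{O(1)}$. The migration costs span a factor $K^{m+1}q$.

**Completeness.** Put $y=\sum_{h=1}^Kc_hX^{K-h}$ and $s_u=y(z_u)$. In the $i$-th level-$1$ epoch, $\chi^1$ is the evaluation of
$$f_1=\sum_{h>i}c_hX^{K+i-h},$$
which has degree less than $D_1$.

Given $f_j$ of degree less than $D_j$, write $f_j=f'_j+X^{D_{j+1}}f''_j$, with both parts of degree less than $D_{j+1}$. Let VNF $j$ hold $(f'_j(z_u),f''_j(z_u))$. This pair satisfies (3) and is constant during the level-$j$ epoch. Moreover, $\chi^{j+1}$ is the evaluation of $f_{j+1}=f'_j+r_{j+1}f''_j$. Finally, $f_{m+1}$ is constant, so all chains have the same label.

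**Soundness.** Fix an algorithm and a sweep, and read all values from the snapshots. Let $S_j$ be the set of $j$-consistent chains. Regard $\chi^j$ as a word on $S_{j-1}$, and put $A_j=\operatorname{agr}_{D_j}(\chi^j)$.

The set $S_j$ and the snapshots $0,\dots,j$ depend only on the slots before $I_{j+1}$ and the challenges of $I_1,\dots,I_j$. The challenge of $I_{j+1}$ is independent of these data. We may therefore condition on them and apply Lemma 4.

First, $\chi^1=a+c_ib$, where $a$ is determined before $c_i$ is drawn and $b_u=-z_u^K$. For $\deg p'<K$, the polynomial $X^K+p'$ has at most $K$ roots, so $\operatorname{agr}_K(a,b)\le K$. Except with probability $R^2/q$, we obtain
$$A_1\le K+2000mD_1.$$

Next let $1\le j\le m$. If $(p,p')$ agrees with $(a^j,b^j)$ at some $u\in S_j$, then by (3) the polynomial $p+X^{D_{j+1}}p'$ agrees with $\chi^j$ at $u$. Since $S_j\subseteq S_{j-1}$, this gives $\operatorname{agr}_{D_{j+1}}(a^j,b^j)\le A_j$ on $S_j$. Except with probability $R^2/q$, we obtain
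$$A_{j+1}\le A_j+2000mD_{j+1}.$$

We have $\sum_jD_j<2K$. So $A_{m+1}\le A$ with probability at least $1-(m+1)R^2/q\ge1/2$. Since $D_{m+1}=1$, the number $A_{m+1}$ is the largest number of $m$-consistent chains that share a label. Let $\Gamma$ contain all chains when $A_{m+1}\le A$, and none otherwise. This proves soundness.

Lemma 2 now gives
$$\rho^*=\frac{KR}{2\big((m+2)R+8002mR\big)}\ge\frac K{16010\,m}.\qquad\square$$

## 4 Lower Bounds with Fixed Prices

We now return to the model of [1], in which only demands change.

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ and a family of arbitrarily large directed networks with fixed prices on which every randomized algorithm has ratio at least $|V|^\varepsilon$. There are $|V|^{O(1)}$ chains, each of length $O(\log|V|)$. The node weights $\lambda_v$ take two values, as do the nonzero demands, and both ratios are $|V|^{O(1)}$. The migration costs span a factor $|V|^{O(\log|V|)}$.*

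**Theorem 4.** *There is a family of arbitrarily large directed networks with fixed prices and three VNFs per chain on which every randomized algorithm has ratio $2^{\Omega(\sqrt{\log|V|})}$. The number of chains, all nonzero numerical parameters and their reciprocals are at most $|V|^{O(1)}$.*

### 4.1 Replacing Prices by Demands

To forbid a node without changing its price, we activate many chains that would all meet there. Any two of these chains meet nowhere else.

**Lemma 5.** *Suppose that a complete and sound game has a network of $N$ nodes. Let $p$ be a prime with $NQ^2\le p\le2NQ^2$, and put $H=\lceil AKQ\rceil$. There is a fixed-price instance with $Np$ nodes and $Rp^2$ chains on which every randomized algorithm has ratio at least $\rho^*/2$. It has the same chain lengths, migration costs and values of $\lambda_v$ as the game. Its prices lie in $\{0,P\}$ and its demands in $\{0,1/H,Q/H\}$.*

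*Proof.* **Network.** Make a copy of all $R$ chains for each $c=(c',c'')\in\mathbb F_p^2$. Give each original node $v$ a distinct slope $\eta_v\in\mathbb F_p$, and put $\pi_v(c)=c''-\eta_vc'$. For $v\ne v'$, the pair $(\pi_v(c),\pi_{v'}(c))$ determines $c$.

Replace $v$ by nodes $(v,h)$ for $h\in\mathbb F_p$, each of weight $\lambda_v$. Replace each link $v\to v'$ by all links $(v,h)\to(v',h')$, with weight $0$. VNF $j$ of chain $u$ in copy $c$ has price $0$ on the nodes $(v,\pi_v(c))$ with $v$ in layer $(u,j)$, and price $P$ elsewhere. Copy $c$ *lifts* an original placement by using $(v,\pi_v(c))$ in place of $v$. Each copy starts at the lifted initial placement.

**Demands.** In an original slot, call a node *forbidden* if it does not carry the current relation of its layer. Replace this slot by $H$ identical blocks. Each block consists of the following slots, in which all unmentioned chains have demand $0$.

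- One *test* for each copy $c$. The chains of copy $c$ have demand $1/H$.
- One *audit* for each forbidden node $v$ and each $h\in\mathbb F_p$. If $v$ is in layer $(u,j)$, then chain $u$ has demand $Q/H$ in every copy with $\pi_v(c)=h$.

**Offline cost.** Let every copy lift the schedule of Lemma 2(a). Migrations and tests cost $p^2$ times the cost of that schedule.

This schedule uses no forbidden node. So in an audit, no two active VNFs share a node, and the cost is at most $PQ/H$. The audits for one original slot cost at most $NpPQ\le p^2P/Q$ in total. The original schedule pays at least $P/Q$ in every slot. The new schedule therefore costs at most $2p^2$ times as much as the original one.

**Online cost.** Fix a deterministic algorithm for the new instance. Charge each copy for its own migrations and tests. In the audit $(v,h)$, charge $P/H$ to each copy whose active chain has a VNF on $(v,h)$. Since $\lambda_v\ge P/Q$, the total charge is at most the algorithm's cost.

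Each copy now defines an online algorithm for the original game. Given a slot, simulate its $H$ blocks. If the copy stays throughout some block at the lift of a passing placement, adopt that placement. Otherwise do not move. By the triangle inequality, this algorithm pays no more for migration than the copy does.

Suppose that no placement is adopted. We show that each of the $H$ blocks charges the copy at least $P/H$.

- If the copy moves within the block, it pays at least $K^{-d-1}/Q\ge P/H$.
- If it stays and uses a priced or slow node, its test costs at least $P/H$.
- In the remaining case it stays on the lift of some forbidden node, and the corresponding audit charges it $P/H$.

So the copy is charged at least the migration cost of the simulated algorithm, plus $P$ for each slot that this algorithm fails. By Lemma 2(b), its expected charge is at least $KR/2$ per phase. Sum over the $p^2$ copies and conclude as in Lemma 2. □

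*Proof of Theorem 3.* Apply Lemma 5 to the game of Section 3.3. There $N$, $Q$ and $p$ are $K^{O(1)}$, the chains have length $m+2$, and $\rho^*=\Omega(K/\log K)$. Also $|V|=Np\ge K$, so the stated bounds on the parameters follow. □

### 4.2 Chains of Three VNFs

With a larger network, a single message can replace the $m$ folding steps.

*Proof of Theorem 4.* Put $K=2^m$. Let $\mathbb F$ be a field of prime size $q$ with $2mK^2\le q\le4mK^2$. Index the chains by $u\in\mathbb F^m$, so that $R=q^m$. Take
$$d=1,\qquad A=q/K,\qquad G=(q^m-1)/(q-1).$$
Let $W_0=\mathbb F$, and let $W_1$ be the set of univariate polynomials of degree at most $m$.

**The game.** List $\{0,1\}^m$ as $o_1,\dots,o_K$. The $i$-th level-$1$ epoch has an independent uniform challenge $c_i\in\mathbb F$. Number the $G$ lines through $o_i$, and parametrize each so that $o_i$ has parameter $0$. Assign every chain $u\ne o_i$ to the line containing it, and assign $o_i$ to the first line. Let $\zeta_u$ be the parameter of $u$ on its line. Put
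$$C_{u,1}=\{(s,f):f(0)=c_i,\ f(\zeta_u)=s\}.$$
In every sweep of this epoch, $\kappa_u(f)$ is the pair consisting of the number of $u$'s line and $f$. Thus $Q=Gq^{m+1}\ge R$.

**Completeness.** Let $y$ be the multilinear polynomial with $y(o_i)=c_i$ for all $i$. Chain $u$ holds $y(u)$ and the restriction of $y$ to its line. There is one label per line.

**Soundness.** The snapshots of VNF $0$ are independent of $c_i$. For a given line, call $f\in W_1$ *close* if $f(\zeta_u)$ equals the snapshot value for more than $A$ chains $u$ assigned to that line. Only snapshots lying in their own layer are counted.

There are fewer than $2K$ close polynomials. Otherwise, since distinct polynomials agree in at most $m$ places, $2K$ of them would cover more than
$$2KA-\tbinom{2K}2m\ge q$$
chains, while the line has at most $q$.

So with probability at least $1-2K/q\ge1/2$, no close polynomial has $f(0)=c_i$. Let $\Gamma$ consist of the chains assigned to lines where this happens. Then $\mathbb E|\Gamma|\ge R/2$, and each label belongs to at most $A$ of the $1$-consistent chains in $\Gamma$.

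We have $(G+1)AK\le2R$, so $\rho^*\ge K/10$. At most $q^2$ relations occur as $C_{u,1}$, and at most $q^{m+1}+1$ as $C_{u,2}$. Hence $N=2^{\Theta(m^2)}$. Lemma 5 gives an instance with $|V|=2^{\Theta(m^2)}$ and ratio at least $2^m/20$. All its nonzero parameters and their reciprocals are $2^{O(m^2)}$. □

## 5 Related Work

The closest work is [1], whose model we use. Our lower bounds do not contradict its guarantees, which depend on the capacity ratio, because that ratio is polynomial in our instances. They show that no online algorithm has a guarantee polylogarithmic in both the instance size and the parameter ratios. Other online algorithms for service chains scale VNF instances across or within data centers [6], [7], or place arriving chains on predefined routes [8]. Their objectives differ from the one studied here.

Metrical task systems were introduced in [4]. Their worst-case randomized ratio on $n$ states is $\Theta(\log^2n)$ [5], [9], but our state space is exponentially large. Bhattacharya et al. [2] obtain polylogarithmic competitive recourse for load balancing. Their benchmark must keep the makespan near its optimum at every step, whereas ours may accept congestion in some slots to avoid migrations. GPW combines work functions with the exponential perturbations of Kalai and Vempala [10]. Minimizers of perturbed work functions also underlie Sellke's functional Steiner point [11].

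The folding in Section 3.3 is adapted from the FRI protocol [12]. Lemma 4 is a correlated agreement statement in the sense of [13]. Stronger forms near capacity at constant rate are known for random Reed–Solomon codes [14], [15] and in large characteristic [16]. The idea of finding a line through many nearby codewords comes from this literature. Counting coincidences at random evaluation points is in the spirit of Ferber, Kwan and Sauermann [17]. We gave a direct proof because we need polynomially small rate, a field of polynomial size and additive loss $O(D\log R)$.

Section 4.2 uses the standard decoding of multivariate polynomials along lines, as in [18]. Paying once for each distinct label resembles red-blue set cover [19]. Proof systems have been used to obtain lower bounds for polynomial-time online algorithms under complexity assumptions [20]. Here the use of migration costs as commitments gives bounds that need no such assumption.

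## 6 Conclusion and Future Work

On directed networks with unequal capacities, jointly minimizing congestion and migration cost online has polynomial worst-case competitive ratio. With changing prices, logarithmic chain length and polynomial network size, the optimal ratio is $\sqrt R$ up to logarithmic factors.

Several questions remain. With fixed prices we have not determined the exponent, and the one given by Theorem 3 is small. We do not know whether the ratio is polynomial in $|V|$ for constant chain length, or for polynomially bounded migration costs. Our constructions use directed links, so undirected networks may be easier. Finally, it is open whether a polynomial-time algorithm can match Theorem 1.
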